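# LOSSLESS BLOCK MULTIPLIERS BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *The Price of Diagonal Multipliers in Neural Network Certificates* characterizes quadratic incremental gain certificates by vertex conditions and shows that a hierarchy of block multipliers reaches the vertex value. The hard direction is obtained there from Scherer's full-block S-procedure. We prove the same result, under the same hypotheses, by writing the multiplier down: it is the minimum, over state and input, of the dissipation slack plus a quadratic penalty. The only tool for this step is completing the square, and each required property of the multiplier takes one line. We also shorten the proof of that paper's stability theorem, where one activation with an explicit primitive replaces two lemmas and their case distinctions. No proof relies on a cited result.

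## 1 INTRODUCTION

A semidefinite certificate for a neural network can treat the activation slopes in two ways. It can test every vertex of the slope box, or it can summarize the box by a quadratic form, the *multiplier*. Anonymous (2027), called *the source* below, proves that the vertex test is *class-exact*, meaning optimal among one-step quadratic certificates with independent slopes (source Theorem 2). It also proves that block multipliers form a sound hierarchy whose top level attains the vertex value (source Theorem 5).

The source does not label any one result as its main theorem. We take this pair, which heads its summary table, as the main result. We also treat the remaining theorem of its main text, on Lur'e–Postnikov functions (source Theorem 8).

The difficulty in the main result is to produce a single multiplier that serves all $2^m$ vertices. The source imports its existence. Here it is given by formula (6).

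Table 1: What changes in each proof.

| statement | in the source | here |
|---|---|---|
| Top level equals the vertex value | strict-feasibility lemma; passage to the whole box; continuity of graph subspaces; Scherer's theorem; sign check | one identity, used three times, at the vertices only |
| Soundness of the hierarchy | concavity within every block | substitution of a vertex |
| Lur'e–Postnikov reduction | two lemmas with cases; activation depending on the next state; return through the vertex test | one activation and its primitive |
| Vertex characterizations | convexity | the same argument |

**Contributions and significance.**

- *An explicit lossless multiplier* (class-exact; §5). The complete construction is about as long as the source's reduction to Scherer's theorem, and it makes that theorem unnecessary. It covers rank-deficient $C$, singular storage and degenerate slope intervals without separate cases.
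- *A direct stability reduction* (class-exact, stability only; §6). For a suitable activation, the Lur'e–Postnikov function is a fixed quadratic function minus a term that is largest at the current state. The reduction follows with the same decrease constant.

## 2 RELATED WORK

**Vertex conditions and polytopic multipliers.** Vertex tests for quadratic certificates are classical (Boyd et al., 1994). Multipliers constrained at the vertices of a polytope come from robust control (Iwasaki & Hara, 1998; Scherer, 2001). They have been applied to slope-restricted nonlinearities (Fetzer & Scherer, 2017) and to recurrent networks (Ebihara et al., 2022).

**Why are full blocks lossless?** The closest results are the full-block S-procedure (Scherer, 2001) and the quadratic separator lemma (Iwasaki & Shibata, 2001). Jokić & Nakić (2019) prove related converse results for interconnected systems. The classical route, as we recall it, eliminates the variables that the multiplier does not see by a Schur complement. This gives a form on the range of a linear map. When that map is not onto, the form must be extended to the whole space with its positivity preserved. Our penalized minimum is defined on the whole space from the start, so it needs no kernel basis, right inverse or extension.

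**Borrowed ideas.** Making a form definite by a large penalty goes back to Finsler (1937), and (6) is an envelope of the kind studied by Moreau (1965). Three ideas come from the source: mixing the storage with a stability certificate, reading the sign of the multiplier at zero state and input, and testing a Lur'e–Postnikov function against an adversarial activation. The three theorems are also the source's. Our contribution is the shorter arguments based on (6) and (7).

## 3 PRELIMINARIES AND PROBLEM STATEMENT

**Notation.** We write $|x|_P^2=x^\top Px$ and identify symmetric matrices with quadratic forms. The prefix $\Delta$ denotes a difference between two trajectories. The columns of $C$ are $c_1,\dots,c_m$, and $\inf\emptyset=+\infty$.

**The system.** Consider

$$x_{k+1}=Ax_k+Bf_k(C^\top x_k)+Ew_k,\qquad y_k=C_yx_k+D_yf_k(C^\top x_k)+D_ww_k. \tag{1}$$

Given $\alpha_j\le\beta_j$, let $\mathfrak B$ be the set of diagonal matrices with $j$-th entry in $[\alpha_j,\beta_j]$, and let $\mathfrak V$ be its set of vertices. Put $A_K=A+BKC^\top$. The class $\mathcal S$ consists of the coordinatewise maps $f=(\varphi_1,\dots,\varphi_m)$ for which all difference quotients of $\varphi_j$ lie in $[\alpha_j,\beta_j]$. The class $\mathcal S^{\rm tv}$ allows a different such map at each time.

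**The slack.** For $P\succeq0$ and $g\ge0$ define

$$Q_{P,g}(x,w,v)=|x|_P^2+g|w|^2-|Ax+Bv+Ew|_P^2-|C_yx+D_yv+D_ww|^2 .$$

This form is concave in $v$, and $Q_{P,g}(0,0,v)\le0$. The one-step incremental dissipation inequality for (1) is

$$Q_{P,g}(\Delta x,\Delta w,\Delta f)\ge0. \tag{2}$$

In the source's notation, $\mathcal F(P,g)$ is the matrix of $-Q_{P,g}$, and $\mathcal N_K(P,g)$ is the matrix of $-Q_{P,g}(x,w,KC^\top x)$.

**Problem statement.** We want to determine which pairs $(P,g)$ satisfy (2) for all activations, and to show that multipliers certify the same infimum of $g$.

## 4 THE VERTEX VALUE

**Theorem 1** (Vertex characterization; source Theorem 2)**.** *For $P\succeq0$ and $g\ge0$, these conditions are equivalent:*

*(a) inequality (2) holds for every $f\in\mathcal S^{\rm tv}$, at every time and for every pair of states and inputs;*

*(b) it holds for every linear activation $\sigma\mapsto K\sigma$ with $K\in\mathfrak B$;*

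*(c) for all $x$ and $w$,*

$$Q_{P,g}(x,w,KC^\top x)\ge0\qquad(K\in\mathfrak V). \tag{3}$$

*They imply $\sum_{k<T}|\Delta y_k|^2\le g\sum_{k<T}|\Delta w_k|^2+|\Delta x_0|_P^2$ for any two trajectories and any $T$. Thus $g^\star_{\rm vx}=\inf\{g:\text{(3) holds for some }P\succeq0\}$ is the best squared gain certifiable through (2), over either $\mathcal S$ or $\mathcal S^{\rm tv}$.*

*Proof idea.* The possible increments $\Delta f$ lie in a box, and the slack is concave in $\Delta f$ (App. B.1).

## 5 AN EXPLICIT MULTIPLIER FOR THE BLOCK HIERARCHY

Let $\mathcal P$ be a partition of $\{1,\dots,m\}$. The cone $\Pi(\mathcal P)$ consists of the quadratic forms $\pi(v,\sigma)=\sum_{b\in\mathcal P}\pi_b(v_b,\sigma_b)$ such that

$$\pi_b(v_b,0)\le0,\qquad \pi_b(K_b\sigma_b,\sigma_b)\ge0 \tag{4}$$

for all $v_b,\sigma_b$ and all vertices $K_b$ of the slope box of block $b$. A triple $(P,g,\pi)$ with $P\succeq0$, $g\ge0$ and $\pi\in\Pi(\mathcal P)$ is *feasible* if

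$$\pi(v,C^\top x)\le Q_{P,g}(x,w,v)\qquad\text{for all }x,w,v. \tag{5}$$

This is the source's inequality $\mathcal F+\Psi^\top\Pi\Psi\preceq0$. Let $g^\star(\mathcal P)$ be the infimum of $g$ over feasible triples.

For one neuron with slope interval $[\alpha,\beta]$, put

$$p_0=(v-\alpha\sigma)(\beta\sigma-v),\qquad p_1=\sigma(v-\alpha\sigma),\qquad p_2=\sigma(\beta\sigma-v).$$

The diagonal family $\Pi_{\rm diag}$ uses a nonnegative multiple of $p_0$ for each neuron. The inequalities $p_1\ge0$ and $p_2\ge0$ are the source's two linear constraints.

**Theorem 2** (Hierarchy; source Theorem 5)**.**

*(i) (Soundness) Every feasible triple satisfies Theorem 1(a). Hence $g^\star_{\rm vx}\le g^\star(\mathcal P)$.*

*(ii) (Monotonicity) A refinement $\mathcal P'$ of $\mathcal P$ has $\Pi(\mathcal P')\subseteq\Pi(\mathcal P)$, and therefore $g^\star(\mathcal P)\le g^\star(\mathcal P')$.*

*(iii) (Diagonal level) $\Pi_{\rm diag}\subseteq\Pi(\text{singletons})$. For a neuron with $\alpha<\beta$, the forms satisfying (4) are exactly the nonnegative combinations of $p_0,p_1,p_2$. This description fails when $\alpha=\beta$.*

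*(iv) (Top level) Suppose that $P_s\succ0$ and $P_s-A_K^\top P_sA_K\succ0$ for all $K\in\mathfrak V$. Then $g^\star(\{\{1,\dots,m\}\})=g^\star_{\rm vx}$.*

*Proof idea.* Condition (5) asks $\pi(v,\sigma)$ to lie below the slack whenever $\sigma=C^\top x$. The natural candidate is therefore the minimum of the slack under that constraint. We replace the constraint by a penalty:

$$\boxed{\ \pi(v,\sigma)=\min_{x,w}\Big\{Q_{P,g}(x,w,v)+t\,|\sigma-C^\top x|^2\Big\}.\ } \tag{6}$$

Then (5) holds by definition, and it implies the first condition in (4). The second holds for large $t$ once (3) is strict, and adding a small multiple of $P_s$ to the storage, at a small cost in $g$, makes (3) strict. The full proof is in App. B.2. Remark 6 shows that the stability hypothesis cannot be deleted.

## 6 STABILITY: REMOVING THE INTEGRAL TERMS

Now consider $x^+=Ax+Bf(C^\top x)$ with intervals $[0,\mu_j]$ and time-invariant coordinatewise $f$ with $f(0)=0$. The class $\mathcal A$ is defined by $0\le s\varphi_j(s)\le\mu_js^2$. Its nondecreasing members form $\mathcal M$, and its members with difference quotients in $[0,\mu_j]$ form $\mathcal S_0$. For $P\succ0$ and $\theta_j\ge0$ put

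$$V_f(x)=|x|_P^2+\sum_j\theta_j\int_0^{c_j^\top x}\varphi_j(s)\,ds,\qquad \widetilde P=P+\tfrac12\sum_j\theta_j\mu_jc_jc_j^\top .$$

We call $V$ a *strict certificate with constant $\varepsilon>0$* over a class if $V_f(x^+)-V_f(x)\le-\varepsilon|x|^2$ for every $x$ and every $f$ in the class. Quadratic certificates are the case $\theta=0$.

**Theorem 3** (Vertex test and reduction; source Theorem 8)**.** *Let $P\succ0$.*

*(i) For each of $\mathcal A$, $\mathcal M$ and $\mathcal S_0$, the function $|x|_P^2$ is a strict certificate if and only if $P-A_K^\top PA_K\succ0$ for all $K\in\mathfrak V$.*

*(ii) If $V$ is a strict certificate over $\mathcal M$ with constant $\varepsilon$, then $|x|^2_{\widetilde P}$ is one over $\mathcal A$ with constant $\varepsilon$.*

*Consequently, some $V$ is a strict certificate over $\mathcal A$, or over $\mathcal M$, exactly when the vertex inequalities in (i) have a positive definite solution.*

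*Proof idea.* Keep the gain $k_j$ that neuron $j$ has at the current state $x$ up to the current amplitude, and use the full gain beyond it:

$$\psi_j(s)=\begin{cases}k_js,&|s|\le|c_j^\top x|,\\ \mu_js,&|s|>|c_j^\top x|.\end{cases} \tag{7}$$

The gap between $|\cdot|^2_{\widetilde P}$ and $V_\psi$ is then largest at $x$. So the quadratic function decreases at least as much as $V_\psi$, wherever the next state lies (App. C).

## 7 CONCLUSION AND LIMITATIONS

**What the proofs show.** A strict vertex certificate becomes a one-block certificate through one unconstrained quadratic minimization. A Lur'e–Postnikov certificate over monotone activations becomes a quadratic one through one test activation per state.

**Limitations.** The simplifications concern Theorem 2(i), Theorem 2(iv) and Theorem 3(ii). The other parts already had short proofs, and we include essentially the same arguments for completeness. Scherer's theorem is more general than Theorem 2(iv), and we do not reprove it in that generality. Table 1 compares with the text of the source, whereas the comparison with the classical route in §2 is one of method only. The source's open question about static equilibrium certificates is not addressed.

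## A GUIDE TO THE PROOFS

Two elementary facts are used. Lemma 4 gives the vertex characterizations, and Lemma 5 gives the top level of the hierarchy. Theorem 3(ii) needs neither.

**Lemma 4** (Corners)**.** *Let $h:\mathbb R^m\to\mathbb R$ be concave. If each $v_j$ lies between $\alpha_j\sigma_j$ and $\beta_j\sigma_j$, then $h(v)\ge\min_{K\in\mathfrak V}h(K\sigma)$.*

*Proof.* These vectors $v$ form a box with corners $K\sigma$, $K\in\mathfrak V$. Each is a convex combination of the corners. □

**Lemma 5** (Completing the square)**.** *Let $q(u,z)$ be a quadratic form such that $q(\cdot,0)$ is positive definite. Then*

*(a) $\min_uq(u,z)$ exists and is a quadratic form in $z$;*

*(b) $q(u,z)+t|z|^2$ is positive definite for all large $t$.*

*Proof.* Write $q=u^\top Hu+2u^\top Gz+z^\top Rz$ with $H\succ0$. Then

$$q(u,z)=|u+H^{-1}Gz|_H^2+z^\top(R-G^\top H^{-1}G)z .$$

The minimum over $u$ is the last term. Part (b) holds as soon as $R-G^\top H^{-1}G+tI\succ0$. □

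## B PROOFS OF THE INCREMENTAL AND HIERARCHY RESULTS

### B.1 The vertex characterization

*Proof of Theorem 1.* Linear maps with $K\in\mathfrak B$ belong to $\mathcal S\subseteq\mathcal S^{\rm tv}$ and have $\Delta f=KC^\top\Delta x$. This gives (a)⇒(b)⇒(c).

For (c)⇒(a), put $\sigma=C^\top\Delta x$. Slope restriction places $\Delta f_j$ between $\alpha_j\sigma_j$ and $\beta_j\sigma_j$. Lemma 4 with $h=Q_{P,g}(\Delta x,\Delta w,\cdot)$ now gives (2).

Summing (2) over $k<T$ and discarding $|\Delta x_T|_P^2\ge0$ gives the trajectory bound. Validity over $\mathcal S$ lies between (a) and (b), so both classes have the optimal value $g^\star_{\rm vx}$. □

### B.2 The hierarchy

*Proof of Theorem 2(i)–(iii).*

*(i).* For $K\in\mathfrak V$, conditions (5) and (4) give

$$Q_{P,g}(x,w,KC^\top x)\ge\pi(KC^\top x,C^\top x)\ge0 .$$

This is (3), so Theorem 1 applies.

*(ii).* Add up the forms of the sub-blocks of each $b\in\mathcal P$. The sum satisfies (4), because a vertex for $b$ restricts to a vertex for each sub-block.

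*(iii).* For one neuron, (4) says that $-\pi(1,0)$, $\pi(\beta,1)$ and $\pi(\alpha,1)$ are nonnegative. For $p_0$ these numbers are $1,0,0$, which proves the inclusion. If $\alpha<\beta$, every quadratic form in $(v,\sigma)$ satisfies

$$\pi=-\pi(1,0)\,p_0+\frac{\pi(\beta,1)}{\beta-\alpha}\,p_1+\frac{\pi(\alpha,1)}{\beta-\alpha}\,p_2 ,$$

since both sides agree at the three pairwise independent vectors $(1,0)$, $(\beta,1)$, $(\alpha,1)$. So $p_0,p_1,p_2$ form a basis, and (4) says that the coordinates of $\pi$ are nonnegative. If $\alpha=\beta$, all three forms vanish at $(\alpha,1)$, while the admissible form $\sigma^2$ does not. □

*Proof of Theorem 2(iv).* Let $(P_0,g_0)$ satisfy (3). By (i), it suffices to find feasible one-block triples with $g$ arbitrarily close to $g_0$. Since $\mathfrak V$ is finite, each constant supplied by Lemma 5(b) below can be chosen to work for all $K\in\mathfrak V$.

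*Step 1 (perturb).* By hypothesis, $|x|_{P_s}^2-|A_Kx+Ew|_{P_s}^2$ is positive definite in $x$ when $w=0$. Lemma 5(b) gives $c>0$ such that every form

$$r_K(x,w)=|x|_{P_s}^2-|A_Kx+Ew|_{P_s}^2+c|w|^2$$

is positive definite. For $\delta>0$ put $P=P_0+\delta P_s$, $g=g_0+\delta c$ and $Q=Q_{P,g}$. Then

$$Q(x,w,KC^\top x)=Q_{P_0,g_0}(x,w,KC^\top x)+\delta\,r_K(x,w)$$

is positive definite in $(x,w)$.

*Step 2 (penalize).* Step 1 lets us apply Lemma 5(b) to $Q(x,w,K(C^\top x+z))$ with $u=(x,w)$. After the invertible change of variables $\sigma=C^\top x+z$, it gives $t$ such that, for every $K\in\mathfrak V$,

$$Q(x,w,K\sigma)+t\,|\sigma-C^\top x|^2\quad\text{is positive definite in }(x,w,\sigma). \tag{8}$$

*Step 3 (minimize).* Setting $\sigma=0$ in (8) shows that the expression in braces in (6) is positive definite in $(x,w)$ when $(v,\sigma)=0$. By Lemma 5(a), formula (6) therefore defines a quadratic form $\pi$. It has the three required properties:

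- $\pi(K\sigma,\sigma)\ge0$ for every $K\in\mathfrak V$, by (8).
- $\pi(v,C^\top x)\le Q(x,w,v)$, because $(x,w)$ competes in the minimum with zero penalty.
- $\pi(v,0)\le Q(0,0,v)\le0$, by the previous line at $x=0$, $w=0$.

Thus $(P,\,g_0+\delta c,\,\pi)$ is feasible for one block. Since $c$ does not depend on $\delta$, letting $\delta\to0$ finishes the proof. □

**Remark 6** (The stability hypothesis is needed)**.** This example is not used in the proofs. Take one state, two neurons with slopes in $[0,1]$, and an input that has no effect:

$$x^+=x-v_1+v_2,\qquad y=v_1,\qquad C^\top x=(x,0).$$

Condition (3) reduces to $P\ge1$, so $g^\star_{\rm vx}=0$.

Suppose that a one-block triple $(P,g,\pi)$ is feasible. Then $P\ge1$ by Theorem 2(i). With $e_1,e_2$ the unit vectors, (4) and (5) give $0\le\pi(0,e_1)\le Q_{P,g}(1,0,0)=0$. The vector $(0,e_1)$ lies in the subspaces $\{(K\sigma,\sigma)\}$ for $K=0$ and $K=\operatorname{diag}(0,1)$, and $\pi$ is positive semidefinite on both. It is therefore $\pi$-orthogonal to $(0,e_2)$ and $(e_2,e_2)$, and hence to $(e_2,0)$. Now (5) gives

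$$s^2\pi(e_2,0)=\pi(se_2,e_1)\le-P(2s+s^2),$$

which fails for small $s>0$. So the one-block value is $+\infty$.

## C PROOFS OF THE STABILITY RESULTS

*Proof of Theorem 3(i).* The vertex maps $\sigma\mapsto K\sigma$ lie in $\mathcal S_0\subseteq\mathcal M\subseteq\mathcal A$, so the vertex inequalities are necessary for each class.

Conversely, let $\varepsilon>0$ be the least eigenvalue among the matrices $P-A_K^\top PA_K$, $K\in\mathfrak V$. For $f\in\mathcal A$, apply Lemma 4 with $\sigma=C^\top x$, $v=f(\sigma)$ and $h(v)=|x|_P^2-|Ax+Bv|_P^2$. It gives $|x|_P^2-|x^+|_P^2\ge\varepsilon|x|^2$. □

*Proof of Theorem 3(ii).*

*Step 1 (replace the activation).* Fix $x$ and $f\in\mathcal A$. The sector bound gives $\varphi_j(c_j^\top x)=k_jc_j^\top x$ for some $k_j\in[0,\mu_j]$. The map $\psi$ in (7) lies in $\mathcal M$ and agrees with $f$ at $C^\top x$, so it produces the same $x^+$.

*Step 2 (integrate).* Integrating (7) gives, for every $z$,

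$$|z|_{\widetilde P}^2=V_\psi(z)+D(z),\qquad D(z)=\tfrac12\sum_j\theta_j(\mu_j-k_j)\min\{(c_j^\top z)^2,(c_j^\top x)^2\}.$$

Term by term, $D(z)\le D(x)$. Therefore

$$|x^+|_{\widetilde P}^2-|x|_{\widetilde P}^2\le V_\psi(x^+)-V_\psi(x)\le-\varepsilon|x|^2. \tag{9}$$

This proves (ii). The final assertion of the theorem follows from (i), since $\widetilde P\succeq P\succ0$ and $\mathcal M\subseteq\mathcal A$; for its converse take $\theta=0$. □

**Remark 7** (Continuous activations suffice)**.** The conclusion is unchanged if the hypothesis is assumed only for continuous members of $\mathcal M$. For $N=1,2,\dots$ put

$$\psi_j^N(s)=s\Big[k_j+(\mu_j-k_j)\min\big\{1,\;N\max(0,|s|-|c_j^\top x|)\big\}\Big].$$

The bracket is continuous, lies in $[0,\mu_j]$ and is nondecreasing in $|s|$. So $\psi^N$ is a continuous member of $\mathcal M$, and it produces the same $x^+$. Since $\psi_j^N\to\psi_j$ pointwise and $|\psi_j^N(s)|\le\mu_j|s|$, dominated convergence gives the last inequality in (9).
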